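# The Price of Pathwise Distillation: Following a Diffusion Model Takes $\exp(d^{1/2+o(1)})$ Brownian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models can be accelerated by training a student to reproduce the reverse stochastic differential equation from a few features of its Brownian path. Universality theorems guarantee that enough features suffice, but not how their number grows with the dimension $d$. We determine this growth in the worst case. There is a distribution on $\{\pm1\}^d$ for which every student with at most $\exp(\sqrt d/\operatorname{polylog}d)$ linear features misses the teacher's sample by $\sqrt d/20$, with probability tending to one. The student may know the distribution, use unlimited computation, and choose its time steps and features as it goes. Conversely, $\exp(O(\sqrt d\log\log d))$ Brownian increments suffice for every distribution on the cube. Since polynomially many features suffice to match the teacher's law, distillation in law and pathwise distillation are exponentially far apart.

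## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) generate data by solving a reverse-time stochastic differential equation (SDE). An accurate solution takes many small steps, and distillation replaces them by a few learned ones. Sig-DEG (Ge et al., 2025) does this path by path. It summarizes the teacher's Brownian motion by *partial signatures*, namely increments and space-time areas on a coarse grid, and regresses the teacher's trajectory on these features.

The method is justified by a universality theorem: the error vanishes as the grid is refined. The constants in that theorem come from Grönwall's inequality, and their dependence on the dimension is not controlled. Its authors also propose learning which features to keep. This leaves a basic question. How much must a student know about the noise in order to produce the same sample as its teacher?

We show that the worst-case answer is $\exp(d^{1/2+o(1)})$ linear features. The obstruction is a lack of information, so no architecture or training procedure removes it.

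**Contributions.**

1. We prove a lower bound of $\exp(\sqrt d/\operatorname{polylog}d)$ features, for a teacher with exact scores and at constant relative error. It covers learned linear features and adaptive meshes.
2. We prove an upper bound with the same exponent $1/2$, attained by the Euler scheme.
3. We identify a mechanism by which a reverse SDE amplifies perturbations: they are passed along a stream of weakly coupled, short-lived decisions.

## 2 Related Work

### 2.1 Diffusion Distillation

Consistency models (Song et al., 2023) learn the probability-flow map. Its input consists of $d$ Gaussian numbers, so no information about the noise is lost. Sig-DEG, Itô maps (Pan et al., 2026) and strong stochastic flow maps (McCallum et al., 2026) learn a function of a whole Brownian path. They represent the path by partial signatures, Karhunen–Loève or Haar coefficients, and Legendre coefficients respectively. All of these features are linear, so our lower bound applies to all three methods.

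### 2.2 Complexity of Diffusion Sampling

Sampling in law takes $\tilde O(d)$ steps of a standard scheme (Benton et al., 2024). The optimal number of score queries is $\tilde\Theta(\sqrt d)$ (Xun and Price, 2026; Chen et al., 2026). The lower bounds in those works use random codebooks, and Chen et al. mix codebooks of geometrically increasing sizes. We borrow that building block. Chen et al. and Gao and Jiao (2026) also describe the brief spike of posterior covariance that a codebook produces. Our construction couples many such spikes so that their effects multiply.

Our upper bound uses the covariance identity of stochastic localization (Eldan, 2020), with the same Cauchy–Schwarz step as Chen et al. For log-concave targets, Mikulincer and Shenfeld (2024) prove contraction estimates for the map from Brownian path to sample.

### 2.3 Strong Approximation of SDEs

Lower bounds on convergence rates go back to Clark and Cameron (1980). Ellinger et al. (2025) treat methods that also use time integrals of the noise. Jentzen et al. (2016) and Yaroslavtseva (2017) design smooth coefficients for which methods based on point evaluations converge arbitrarily slowly. The drift of a reverse diffusion cannot be designed in this way, because it is the posterior mean of a single distribution at all noise levels.

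We know of no earlier superpolynomial lower bound on the Brownian information needed for such an equation. Comparing two noises with equal observations is a standard device; see Müller-Gronbach and Yaroslavtseva (2020).

## 3 Preliminaries

### 3.1 Diffusion Model

Let $\mu$ be a compactly supported distribution on $\mathbb R^d$. We use the signal-to-noise ratio $t$ as time. Let $m(t,y)$ and $A(t,y)=\nabla_y m(t,y)$ be the mean and covariance of the posterior

$$\pi_{t,y}(dx)\propto e^{\langle x,y\rangle-t|x|^2/2}\mu(dx).$$

The *teacher* is

$$dY_t=m(t,Y_t)\,dt+dW_t,\qquad Y_0=0. \tag{1}$$

The usual reverse SDEs reduce to (1) by deterministic changes of time and scale (Montanari, 2023). These changes preserve linear features of the noise.

The process $Y$ has the law of $tX+B_t$, where $X\sim\mu$ and $B$ is an independent Brownian motion. The teacher's sample is $X(W)=\lim_{t\to\infty}Y_t/t$, and its conditional law at time $t$ is $\pi_t=\pi_{t,Y_t}$. We use the standard identities

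$$d\pi_t(\varphi)=\operatorname{Cov}_t(\varphi,X)\cdot dW_t,\qquad dA_t=d\mathsf M_t-A_t^2\,dt, \tag{2}$$

where $d\mathsf M_t=\pi_t\big[(X-m_t)^{\otimes2}\langle X-m_t,dW_t\rangle\big]$.

### 3.2 Students

**Definition 1 (Student with $M$ features).** A student reads $W$ from left to right. At time $\tau_i$ it uses its earlier observations to choose $\tau_{i+1}\in(\tau_i,\infty]$ and one or more functions $g\in L^2([\tau_i,\tau_{i+1}];\mathbb R^d)$. It then observes the numbers $\int g\cdot dW$. After at most $M$ observations it outputs a measurable function $S$ of them. All choices may depend on $\mu$ and on independent randomness.

Sig-DEG with $N_c$ coarse steps uses $M=2dN_c$ features. Any fixed family of $M$ linear features is also covered, by taking a single interval.

## 4 The Cost of Pathwise Distillation

### 4.1 Main Results

**Theorem 2 (Lower bound).** There is an absolute constant $C$ such that, for all large $d$, some distribution on $\{\pm1\}^d$ has the following property. Uniformly over students with $M\le\exp(\sqrt d/(\log d)^C)$ features,

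$$\mathbb P\big(|S-X(W)|\le\sqrt d/20\big)=o(1).$$

This holds even if the student is given all of $W$ on $[0,(\log d)^{-C}]$, and hence the teacher's state at any high initial noise level.

The same conclusion holds for every function $S$ of the entire path that satisfies $|S(W+h)-S(W)|\le\exp(\sqrt d/(\log d)^C)\,\|\dot h\|_{L^2}$ for all Cameron–Martin shifts $h$.

**Theorem 3 (Upper bound).** Let $\mu$ be supported in the ball of radius $\sqrt d$, let $t_{\max}\ge2$, and let $\zeta,\eta\in(0,1)$. The Euler scheme for (1) with

$$\Big(\frac{d\,t_{\max}}{\zeta\eta}\Big)^{C}\exp\Big(C\sqrt{d/\eta}\,\log t_{\max}\Big)$$

or more equal steps stays within $\zeta$ of $Y$ on $[0,t_{\max}]$ with probability at least $1-\eta$.

On the cube, take $t_{\max}=16\log d$ and $\zeta=1/2$. Rounding the Euler output then gives $X(W)$ exactly, with probability at least $1-\eta-2/d$.

**Corollary 4.** Let $M^*(d)$ be the least number of features that suffices, for every distribution on $\{\pm1\}^d$, to achieve error $\sqrt d/20$ with probability $1/2$. For large $d$,

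$$\sqrt d/(\log d)^C\le\log M^*(d)\le C\sqrt d\,\log\log d.$$

In particular, below the threshold of Theorem 2 the samplewise squared loss of a full rollout is of order $d$. Theorem 3 is proved in Appendix A, and Theorem 2 in Appendices B–D.

### 4.2 A Hard Distribution

Let $\lambda$ be a large integer and $C_*$ a large constant. Put

$$\ell=\log\lambda,\quad N=\lceil\ell^{C_*}\rceil,\quad K=N\lambda,\quad n=N^{100}\lambda,\quad\varepsilon=N^{-0.99}.$$

We work with coordinates $\pm n^{-1/2}$. Returning to $\pm1$ divides time by $n$.

There are $K$ *blocks* of $n$ coordinates. Each block has a null symbol $\circ$ of weight $\rho(\circ)=1$. For each level $a=1,\dots,\lambda$, it also has $2^a$ *words* of weight $\rho(c)=2^{-a}/\lambda$.

A word $c$ carries a unit vector $x_c\in\{\pm n^{-1/2}\}^n$ in its own block, and a label $b_k(c)\in\{\pm1\}$ for every other block $k$. For words $c,c'$ in blocks $i\ne k$, put $J_{cc'}=b_k(c)b_i(c')$. In all other cases put $J=0$. The vectors and labels form the *codebook*, which will be chosen at random and then fixed.

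Draw one symbol per block with probability proportional to

$$\prod_i\rho(\omega_i)\prod_{i<k}(1+\varepsilon J_{\omega_i\omega_k}). \tag{3}$$

Set $X_i=x_{\omega_i}$ if $\omega_i$ is a word, and draw $X_i$ uniformly otherwise. Call the resulting law $\mu_0$. The distribution in Theorem 2 consists of $N^{11}$ independent copies of $\mu_0$, followed by an error-correcting code. Its dimension is $\lambda^2\operatorname{polylog}\lambda$.

### 4.3 How a Perturbation Grows

We outline the argument informally. At each time, about $N$ words have posterior probability bounded away from $0$ and $1$. Each is soon accepted or rejected, and new ones take its place.

A perturbation of size $D$ along one such word moves each of the others by about $\varepsilon D$. With signs chosen according to the labels, these displacements add up to $\varepsilon ND=N^{0.01}D$. Weighted by posterior variances, the sum is then nearly a martingale, and it must return to zero once the affected words are decided. Its volatility is at most the norm of the perturbation, so that norm must grow.

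This repeats $\lambda/\operatorname{polylog}\lambda$ times. A change in $W$ that is invisible to $M$ features leaves a perturbation of size $M^{-O(1)}$, which is enough to change the sample.

## 5 Conclusion

Following a diffusion teacher path by path takes $\exp(d^{1/2+o(1)})$ linear features of the noise in the worst case, whereas matching its law takes polynomially many. Polynomial guarantees for Sig-DEG and related methods must therefore restrict the data or be stated in law.

**Limitations & Future Work.** The result is asymptotic, and its logarithmic factors are large. We do not claim that the hard distribution has an efficiently computable score. Nonlinear features, such as higher signature terms, are covered only under the Lipschitz condition in Theorem 2. Students that adaptively revisit earlier intervals are not covered.

## A Proof of the Upper Bound

The estimator $Y_t/(1+t)$ shows that $\mathbb E\operatorname{tr}A_t\le d/(1+t)$. By (2), the derivative of $\mathbb E\operatorname{tr}A_t$ is $-\mathbb E\|A_t\|_F^2$. Integration by parts gives

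$$\mathbb E\int_0^{t_{\max}}(1+t)\|A_t\|_F^2\,dt\le d\,(1+\log(1+t_{\max})).$$

By the Markov and Cauchy–Schwarz inequalities, $\int_0^{t_{\max}}\|A_t\|\,dt\le C\sqrt{d/\eta}\log t_{\max}$ with probability at least $1-\eta/2$.

Let $\hat Y$ be the continuously interpolated Euler scheme with step $h\le1$, and put $e=\hat Y-Y$. Then $\dot e=m(t,Y+e)-m(t,Y)+r_t$, where $r_t$ is the error from freezing the drift. Since $\|A\|\le d$ and $|\partial_tm|\le d^{3/2}$, we have $\mathbb E|r_t|\le Cd^{3/2}\sqrt h$.

While $|e|\le1/(2\sqrt d)$, every posterior on the segment from $Y$ to $Y+e$ has density at most $3$ relative to $\pi_t$. Its covariance is therefore at most $3A_t$. Up to the first violation of this bound on $e$, Grönwall's inequality gives

$$|e|\le\exp\Big(3\int\|A_t\|\,dt\Big)\int|r_t|\,dt.$$

For the stated number of steps, Markov's inequality makes the right side smaller than $\zeta/(2\sqrt d)$, with overall probability at least $1-\eta$. ∎

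## B The Posterior of the Hard Distribution

**Conventions.** We write $a\lesssim b$ or $a=\tilde O(b)$ if $|a|\le\ell^Cb$, where $C$ does not depend on $C_*$. We choose $C_*$ last, so that every such factor is below $N^{0.0001}$. The letter $\kappa$ denotes small positive absolute constants. Put

$$R=\ell^4,\qquad\beta=\varepsilon\sqrt N=N^{-0.49},\qquad\gamma=3N^{-50}.$$

*Negligible* means at most $e^{-\kappa R}$, and *w.o.p.* (with overwhelming probability) means outside an event of negligible probability. Union bounds over $e^{O(\ell^3)}$ events are thus allowed.

We use planting and cavity arguments from the theory of spin glasses (Mézard and Montanari, 2009). One consequence of Bayes' rule recurs. If a set determined by the data contains the truth with negligible probability, then w.o.p. its posterior mass is negligible.

### B.1 The Planted Model

Draw symbols $\omega_i^*$ independently with probabilities $\rho/2$, and draw all vectors $x_c$ independently and uniformly. The *edge* $\{i,k\}$ carries the labels of block $i$ towards $k$ and those of block $k$ towards $i$.

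All labels are independent uniform signs, with one exception. If $\omega_i^*$ and $\omega_k^*$ are both words, their two labels on that edge have joint law $(1+\varepsilon bb')/4$. Given the codebook, $\omega^*$ then has law (3).

Generate $X^*$ from $\omega^*$ and put $Y_t=tX^*+B_t$. Call the words $\omega_i^*$ *true* and all others *false*. The *true data* are $\omega^*,X^*,Y$ and the labels of true words. Given these, the false words are independent and uniform.

Fix $t\in[\lambda/2,\lambda]$. Hoeffding's inequality and Gaussian tails give the following w.o.p.:

- Distinct words satisfy $|\langle x_c,x_{c'}\rangle|\le\gamma$.
- Each block has $|Y_i|^2=(1+o(1))nt$, and every coordinate of $Y$ is $o(\sqrt n)$.
- Given $\omega_i=\circ$, the posterior of $X_i$ has mean of norm at most $\gamma$ and covariance at most $n^{-1}\mathrm{Id}$.

For a set $U$ of blocks, let $\mathcal D_U$ consist of their vectors, their observations at time $t$, and the edges within $U$. The posterior given $\mathcal D_U$ is

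$$\pi^U(\omega)\propto\prod_{i\in U}z(\omega_i)\prod_{i<k\text{ in }U}(1+\varepsilon J_{\omega_i\omega_k}),\qquad z(\circ)=1,\quad z(c)=\frac{\rho(c)e^{\langle x_c,Y_i\rangle}}{\prod_u\cosh(Y_{i,u}/\sqrt n)}.$$

We approximate it using a *decoder*. Start with $O=\emptyset$, and write

$$y(c)=z(c)\prod_{l\in O}(1+\varepsilon J_{c\hat\omega_l}).$$

While some word in a block $i\in U\setminus O$ has $y(c)>e^R$, take the first such word as $\hat\omega_i$ and add $i$ to $O$.

At the end, blocks in $O$ are *pinned* and the others are *free*. On each free block, let $q$ be the probability distribution proportional to $y$, with $y(\circ)=1$. Deleting free blocks from $U$ does not change the run. The *oracle* runs the same procedure on true words only.

**Lemma 5.** Let $U$ omit at most four blocks. W.o.p.:

1. The decoder and the oracle have the same run.
2. For every $x\in[\lambda^{-10},1]$, at most $\tilde O(N/x)$ words of free blocks have $q\ge x$.
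3. At least $\kappa N$ words have $q\in[1/26,1/5]$.
4. The truth lies in a set $\mathcal G$, determined by $\mathcal D_U$, whose members equal $\hat\omega$ on $O$. Draw two independent samples from $\pi^U(\cdot\mid\mathcal G)$, and let $Q$ count the free blocks where they use the same word. Then $Q^se^{\theta Q}$ has mean $\tilde O(N^s)$ for $0\le s\le4$ and $\theta\le N^{-1.5}$.

Moreover, the probability that some free block has two words with $q\ge N^{-21}$ is $\tilde O(N^{43}/\lambda)$.

*Proof.* Condition on the true data, which determine the oracle's run. At every step, the false words of a block have total expected $y$-weight at most $1$. Markov's inequality gives (1), and we use the oracle from now on.

**False words.** For a false word, $G=\log(y/\rho)$ satisfies $\mathbb Ee^G=1$, and its law does not depend on the level. Let $\tilde{\mathbb E}$ be the expectation tilted by $e^G$, and put $y_a=2^{-a}e^G/\lambda$. In one block,

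$$\mathbb E\,\#\{c\text{ false}:y(c)\in B\}\le\sum_{a=1}^\lambda\tilde{\mathbb E}\,\frac{\mathbf 1(y_a\in B)}{\lambda y_a}, \tag{4}$$

with equality if the true symbol is null. For $B=[x,\infty)$, this is at most $2/(\lambda x)$. Since $q\le y$, Chernoff's bound proves (2) for false words.

Under the tilt, $G$ is a sum of independent terms. The coordinates contribute mean $(1+o(1))t/2$ and variance $O(t)$. The labels contribute mean and variance $O(\varepsilon^2K)=o(\lambda)$. With tilted probability at least $1/2$, therefore, some $y_a$ lies in $[1/8,1/4)$.

By (4), a block with null truth has at least $2/\lambda$ words in this range on average. For each such word, the other words independently have total weight at most $2$ with probability at least $1/2$. At most $18$ words of a block can satisfy both conditions. So the block contains one with probability at least $\kappa/\lambda$, and that word has $q\in[1/26,1/5]$. W.o.p. at least $K/3$ blocks have null truth, and Chernoff's bound gives (3).

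**True words.** If $s$ given blocks are all free, the run equals the run without them. The levels of their true words are uniform, and independent of that run and of the values of $G$. The probability that all $s$ are free with $\log y(\omega_i^*)\ge-x$ at a true word is thus at most $(2(x+R)/\lambda)^s$. A union bound shows that, w.o.p., for every $x\ge0$,

$$\#\{\text{free blocks whose true word has }\log y\ge-x\}\le CN(x+R). \tag{5}$$

This completes (2). The case $s=1$, together with (4) and the independence of false words, gives the final assertion.

**Overlap.** Let $B$ be a set of $s$ free blocks with true words. Consider the configurations that are correct on $O$ and, among free blocks, use the true word exactly on $B$. Compare their total weight with that obtained by making $B$ null. Averaging over the labels of false words towards $B$ shows that their expected posterior mass, given the true data, is at most

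$$\prod_{i\in B}y(\omega_i^*)\prod_{i<k\text{ in }B}(1+\varepsilon J_{\omega_i^*\omega_k^*}).$$

By (5), the first product is at most $\exp(sR-\kappa s^2/N)$. By Hoeffding's inequality, w.o.p. the second is at most $\exp(\varepsilon^2s^2+\varepsilon s^{3/2}\ell^2)$ for all $B$. For $s\ge Q_0:=C'NR$, the sum over all $B$ of size $s$ is therefore at most $e^{-2s}$.

Let $\mathcal G$ consist of the $\omega$ that equal $\hat\omega$ on $O$ and satisfy

$$\pi^U\big[e^{Q(\omega,\omega')};\ \omega'_O=\hat\omega_O,\ Q(\omega,\omega')\ge Q_0\big]\le1.$$

By Markov's inequality the truth lies in $\mathcal G$ w.o.p. Hence $\pi^U(\mathcal G^c)$ is negligible w.o.p., and (4) of the lemma follows. ∎

### B.2 Covariances Between Blocks

For a Euclidean-valued function $\varphi$ of one block's symbol, define

$$\alpha(\varphi)^2=\sum_cq(c)^2|\varphi(c)|^2,\qquad\hat\varphi(l)=\sum_cq(c)\varphi(c)b_l(c).$$

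Both sums run over words only. Write $\pi$ for the posterior given all blocks.

**Lemma 6.** Let $\varphi,\chi$ be functions of the symbols of blocks $i\ne k$, bounded by a constant and centred under $q$. They may depend on $Y$, the vectors and $q$. W.o.p., if both blocks are free, then up to negligible errors

$$|\pi(\varphi)|\lesssim\beta\alpha(\varphi),\qquad|\hat\varphi(k)|\lesssim\alpha(\varphi),$$

$$\operatorname{Cov}(\varphi,\chi)=\varepsilon\,\hat\varphi(k)\otimes\hat\chi(i)+\tilde O\big(\beta^3\alpha(\varphi)\alpha(\chi)\big).$$

The bound on $\hat\varphi(k)$ does not need centring. Note that $\beta^3=\varepsilon N^{-0.48}$.

*Proof.* First work in any $U$ that omits at most two blocks, and put $U'=U\setminus\{i,k\}$. Define $O$ and $q$ from the run on $U'$; this changes nothing when $i,k$ are free. Let $\langle\cdot\rangle$ denote expectation under $\pi^{U'}(\cdot\mid\mathcal G)$.

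Condition on $\mathcal D_{U'}$, on the vectors and observations of $i,k$, and on their edges to $O$. Let $\mathcal E$ be the set of remaining edges in $U$ that touch $i$ or $k$. Define

$$Z(\varphi,\chi)=\Big\langle\sum_{\omega_i,\omega_k}q(\omega_i)q(\omega_k)\,\varphi(\omega_i)\otimes\chi(\omega_k)\prod_{\{l,l'\}\in\mathcal E}(1+\varepsilon J_{\omega_l\omega_{l'}})\Big\rangle.$$

Up to a negligible error, $\pi^U(\varphi\otimes\chi)=Z(\varphi,\chi)/Z(1,1)$.

Expand the product as $Z=\sum_{E\subset\mathcal E}\varepsilon^{|E|}Z_E$. Suppose for now that the labels on $\mathcal E$ are uniform. The $Z_E$ are then orthogonal homogeneous polynomials of degree $2|E|$. The second moment of $Z_E$ is a product of three factors:

- $\alpha(\varphi)^2$ if $E$ touches $i$, and $|q(\varphi)|^2$ otherwise;
- the corresponding factor for $k$;
- the probability that two samples from $\langle\cdot\rangle$ use the same word in every block of $U'$ touched by $E$.

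For two samples with overlap $Q$, there are at most $(2Q)^s/s!$ ways to choose $s$ edges into the blocks where they agree. We now use Bonami's inequality (O'Donnell, 2014, Chapter 9), which states that

$$\|F\|_p^2\le\sum_B(p-1)^{|B|}|\hat F(B)|^2\qquad(p\ge2)$$

for a function of uniform signs with Fourier coefficients $\hat F(B)$. It extends to Euclidean values by Minkowski's inequality.

Take $p=R$ and apply Lemma 5(4). For $s\le3$, the terms with at least $s$ edges into $U'$ sum w.o.p. to $\tilde O(\beta^s)$ times the square roots of the first two factors. Requiring the edge $\{i,k\}$ gives a further factor $\varepsilon$. The same inequality bounds $\hat\varphi(k)$.

Also, $Z(1,1)$ has mean $1$ and $L^2$ norm at most $2$. By Bayes' rule, it is the density of the actual conditional law of these labels, given that the truth on $U'$ lies in $\mathcal G$. By Cauchy–Schwarz, all the bounds hold w.o.p. in the planted model too.

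Put $L_\varphi=\varepsilon\sum_l\hat\varphi(l)\langle b_i(\omega_l)\rangle$, where $l$ ranges over free blocks of $U'$ and null symbols have label zero. Since $\varepsilon\le\beta^2$, we obtain

$$Z(1,1)=1+\tilde O(\beta),\qquad L_\varphi=\tilde O(\beta\alpha(\varphi)),\qquad Z(\varphi,1)=L_\varphi+\tilde O(\beta^2\alpha(\varphi)).$$

Expanding $Z(\varphi,\chi)$ to two edges and subtracting the product of the means gives

$$\operatorname{Cov}(\varphi,\chi)=\varepsilon\hat\varphi(k)\otimes\hat\chi(i)+\Xi+\tilde O(\beta^3\alpha(\varphi)\alpha(\chi)),$$

$$\Xi=\varepsilon^2\sum_{l,l'}\hat\varphi(l)\otimes\hat\chi(l')\operatorname{Cov}_{\langle\cdot\rangle}\big(b_i(\omega_l),b_k(\omega_{l'})\big).$$

The polynomial $\Xi$ has degree four and $L^2$ norm $\varepsilon^2\alpha(\varphi)\alpha(\chi)\|\Gamma'\|_F$. Here $\Gamma'$ is the covariance matrix under $\langle\cdot\rangle$ of the word indicators in free blocks. The overlap bound gives $\|\Gamma'\|_F\lesssim N$, and hence $|\operatorname{Cov}(\varphi,\chi)|\lesssim\beta^2\alpha(\varphi)\alpha(\chi)$.

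Finally let $U$ contain all blocks. Apply this weaker bound inside $U'$, to the centred indicator vector of each block. By Lemma 5(2), their values of $\alpha^2$ sum to $\tilde O(N)$. The diagonal blocks of $\Gamma'$ contribute $O(\langle Q\rangle)$ to its squared norm. Hence $\|\Gamma'\|_F^2\lesssim N+\beta^4N^2\lesssim N$, and $\Xi$ is absorbed by the error term. ∎

### B.3 The Posterior Along a Trajectory

Set

$$t_*=\lambda/2,\quad I=[t_*,t_*+\lambda N^{-200}],\quad\Delta=\ell^{-10},\quad T=\ell^2,\quad t_\nu=t_*+\Delta+\nu T.$$

Let $\mathbf 1_c$ indicate that the word $c$ is used. Put $p_c=\pi_t(\mathbf 1_c)$ and $v_c=p_c(1-p_c)$. The *active* words form the set $\mathcal A=\{c:v_c>N^{-2}\}$. Let $\Gamma$ be the covariance matrix of their indicators, and $\Gamma^\circ$ its off-diagonal part.

**Proposition 7.** There is a codebook for which, with probability at least $1-N^{-100}$, the following hold for all $t\in I$.

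**(a)** Active words lie in distinct blocks, and $\sum_{\mathcal A}v_j\lesssim N$. At least $\kappa N$ of them have $p_j\in[1/30,1/4]$.

**(b)** For distinct active words $j,j'$,

$$|\operatorname{Cov}(\mathbf 1_j,X)|^2=v_j^2(1+\tilde O(\beta^2)),\qquad\Gamma_{jj'}=\varepsilon v_jv_{j'}\big(J_{jj'}+\tilde O(N^{-0.48})\big).$$

**(c)** We have $\|\Gamma^\circ\|\le N^{-0.23}$ and $\|A-\sum_{j,j'\in\mathcal A}\Gamma_{jj'}x_jx_{j'}^\top\|\le N^{-0.9}$. In particular $\|A\|\le1$.

**(d)** Suppose $p_c(t)\ge N^{-20}$. At times in $I$ within $\Delta$ of $t$, the value of $\log p_c$ differs from $\log p_c(t)$ by at most $1/4$. At times in $I$ within $3T$ of $t$, we have $p_c\ge e^{-\ell^3}$.

**(e)** There are sets $\mathcal C_\nu\supset\mathcal A(t_\nu)$ of $\tilde O(N^4)$ words, determined at time $t_\nu$, with the following property. Let $\mathcal S$ be the set of all words, or $\mathcal C_\nu$ with $t_\nu\le t$. If $p_c(t)\ge e^{-\ell^3}$ and $c'\in\mathcal A\setminus\{c\}$, then

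$$\Big|\sum_{j\in\mathcal S\cap\mathcal A}v_j^2J_{jc}J_{jc'}\Big|\lesssim\beta N.$$

For the same codebook, the three facts listed in B.1 and the following hold w.o.p. for all $t\in I$.

**(f)** For every unit vector $e$, the mass $\pi_t(|\langle e,X-m_t\rangle|>N^{0.1})$ is negligible.

*Proof.* We argue in the planted model, where the failure probability will be below $N^{-150}$, and negligible for (f). Markov's inequality then supplies a fixed codebook.

Apply Lemmas 5 and 6 on a grid of mesh at most $\lambda^{-100}$ containing the $t_\nu$. Between grid times, w.o.p. all posterior probabilities change by a factor $1+O(\lambda^{-40})$. The estimates below therefore persist with $q$ frozen. Pinned blocks contribute negligible covariances.

**Marginals and means.** For $q(c)\ge e^{-3\ell^3}$, the centred indicator has $\alpha\le2q(c)(1-q(c))$. Up to a negligible error,

$$p_c=q(c)+\tilde O(\beta)\,q(c)(1-q(c)). \tag{6}$$

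The centred vector of indicators of the lighter words in a block has $\alpha^2\le4e^{-3\ell^3}$. So each of those words has $p_c<e^{-1.4\ell^3}$.

The centred conditional mean of $X_i$ given $\omega_i$ has $\alpha_i^2\le4\sum_cq(c)^2(1-q(c))^2$, and $\sum_i\alpha_i^2\lesssim N$. By Lemma 6, $\|A\|\lesssim\varepsilon N$. Likewise, the part of $\operatorname{Cov}(\mathbf 1_c,X)$ outside the block of $c$ has norm $\tilde O(\beta)q(c)(1-q(c))$. In particular, $|\operatorname{Cov}(\mathbf 1_c,X)|\le3p_c$ whenever $p_c\ge e^{-\ell^3}$.

**Part (d).** Above this threshold, (2) shows that $\log p_c$ has volatility at most $3$ and drift at most $9/2$ in absolute value. The expected number of words that ever reach the threshold is at most $Ke^{\ell^3}$. Apply the exponential martingale inequality to each word from its hitting time on.

**Part (a).** Apply the last assertion of Lemma 5 on a grid of mesh $\Delta$ in $I$. By (d) and (6), outside an event of probability $\tilde O(N^{-157})$, no block ever has two words with $p_c\ge N^{-20}$. The rest follows from Lemma 5(2,3).

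**Part (b).** Let $j$ be the likeliest word of block $i$, and put $X_i^0=X_i(1-\mathbf 1_j)$. The matrix $(\sqrt{p_cp_{c'}}\langle x_c,x_{c'}\rangle)_{c,c'\ne j}$ has norm at most $N^{-20}+\gamma$. Including the null symbol,

$$\big\|\pi\big[X_i^0(X_i^0)^\top\big]\big\|\le2N^{-20}. \tag{7}$$

Hence $\operatorname{Cov}(\mathbf 1_j,X_i)=v_jx_j+O(N^{-10})$, which gives the first formula.

For $\varphi=\mathbf 1_j-q(j)$, Lemma 6 gives $\hat\varphi(k)=q(j)(1-q(j))b_k(j)+\tilde O(N^{-10})$. Its covariance expansion and (6) give the second formula.

**Part (e).** Let $\mathcal C_\nu$ consist of the words in free blocks with $q\ge N^{-3}$ at time $t_\nu$. In the sum, replace $\mathcal A$ by the corresponding set at time $t$, and $v_j$ by $q(j)(1-q(j))$. This costs $\tilde O(\beta N)$.

A block pinned at $t_\nu$ has no active word later, w.o.p., because the $p_c$ are martingales. We may thus assume that the blocks of $j$ and $c'$ are free at both times. When $\mathcal S$ is the set of all words, only time $t$ is needed.

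First let $c$ be a true word. Neither oracle run inspects an edge whose ends are free at both times. Conditionally on everything else, these edges are independent and retain their original laws.

Group the sum by the block of $j$. The groups are independent, and the squares of their ranges sum to $\tilde O(N)$. Each product $J_{jc}J_{jc'}$ has mean at most $\varepsilon$ in absolute value. If $c$ and $c'$ share a block, the mean is zero because $c'$ is false. Hoeffding's inequality bounds the sum by $\tilde O(\sqrt N)$ w.o.p.

The words $c$ that violate this bound therefore have negligible posterior mass. None of them has $p_c\ge e^{-2\ell^3}$.

**Part (c).** Put $V=\operatorname{diag}(v_j)_{j\in\mathcal A}$. By (a) and (e),

$$\|VJV\|^4\le\|(VJV)^2\|_F^2\lesssim N^3+\beta^2N^4\lesssim N^{3.02}.$$

The error matrix in (b) has Frobenius norm $\tilde O(N^{-0.47})$. This proves the bound on $\Gamma^\circ$.

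Next consider $X-\sum_{\mathcal A}\mathbf 1_jx_j$. By (7), the diagonal blocks of its covariance have norm $O(N^{-2})$. For the other blocks apply Lemma 6, with a union bound over the word removed. By Lemma 5(2), the values of $\alpha^2$ now sum to $\tilde O(N^{-1})$. The whole covariance thus has norm $\tilde O(N^{-1.99})$, and Cauchy–Schwarz completes (c).

**Part (f).** Start the process at a fixed state at time $t$. Its two representations give

$$X-m_t=(W_{t+1}-W_t)-(B_{t+1}-B_t)+\int_t^{t+1}(m_s-m_t)\,ds.$$

Outside a negligible set of starting states, w.o.p. $\|A_s\|\le N^{0.02}$ on this interval. Since $dm_s=A_s\,dW_s$, the projection of each term on $e$ is w.o.p. at most $N^{0.03}$. ∎

## C Growth of Perturbations

Fix the codebook of Proposition 7, and put $\delta=2^{-|I|/(10T)}$. Let $(\mathcal F_t)$ be any filtration in which $W$ is a Brownian motion.

For $t\ge t_0$, let $Y'$ solve (1) for $\mu_0$ with the same noise as $Y$. Assume that $Y'_{t_0}$ is $\mathcal F_{t_0}$-measurable, and that its law is within negligible total variation of that of $Y_{t_0}$. Put $w=Y'-Y$. Since $m$ is the gradient of a convex function, $|w|$ is nondecreasing.

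Call the pair *seeded* if, at time $t_0$, we have $\delta^2\le|w|\le\delta^{1/2}$ and some word $c$ satisfies

$$p_c\in[1/40,1/3],\qquad|\langle x_c,w\rangle|\ge\ell^{-7}|w|.$$

**Proposition 8.** Outside an $\mathcal F_{t_0}$-event of probability $N^{-40}$, a seeded pair satisfies

$$\mathbb E\big[\operatorname{TV}(\pi_{\max I},\pi'_{\max I})\mid\mathcal F_{t_0}\big]\ge N^{-5}.$$

We first prove three lemmas. They hold simultaneously outside an event of probability $2N^{-100}$, up to the time $\tau$ at which $|w|$ reaches $N^{-2}$ or $I$ ends.

Choose a $C^2$ cutoff $\psi(p)$ of $v=p(1-p)$ that vanishes for $v\le N^{-2}$ and equals $v$ for $v\ge2N^{-2}$. We can arrange that $0\le\psi\le v$, $|\psi'|\le C$ and $|\psi''|\le C/v$. Put

$$f_c=\langle x_c,w\rangle,\qquad\psi_c=\psi(p_c),\qquad\sigma_c=\psi_cf_c,\qquad g=\Gamma^\circ f.$$

The vectors of active words are orthonormal, so $\sum_{\mathcal A}f_j^2\le|w|^2$ and $|g|\le N^{-0.23}|w|$.

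**Lemma 9 (Linearization).** We have

$$\dot w=\sum_{j\in\mathcal A}(v_jf_j+g_j)x_j+O(N^{-0.9}|w|). \tag{8}$$

Consequently, every word satisfies $\dot f_c=\sigma_c+O(N^{-0.23}|w|)$.

*Proof.* By Proposition 7(c), it suffices to show that $|m'-m-Aw|\le N^{-1}|w|$. Taylor's formula bounds the left side by $CK^{3/2}|w|^2$, which suffices when $|w|\le\lambda^{-2}$.

Otherwise, suppose that $|m'-m|\le1$. By (f), applied to both solutions, the set $\{|\langle w,X-m\rangle|\le2N^{0.1}|w|\}$ carries all but a negligible part of both posteriors. On this set their density ratio is

$$1+\langle w,X-m\rangle+O(N^{0.2}|w|^2).$$

Since $\|A\|\le1$, the claim follows. It implies $|m'-m|\le2|w|$, so by continuity our supposition cannot fail before $\tau$. ∎

**Lemma 10 (Balance).** Let weights $\xi_j\in[-1,1]$ be fixed at the start of a time interval, and put $\Psi=\sum_j\xi_j\sigma_j$. On that interval,

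$$d\Psi=d\mathsf N+\Big(\sum_j\xi_j\psi_jg_j+O(|w|)\Big)dt, \tag{9}$$

where $\mathsf N$ is a continuous martingale with $d\langle\mathsf N\rangle\le C|w|^2dt$.

Moreover, a word selected at a deterministic time $s$ is inactive from time $s+T$ on, except with probability $e^{-\kappa T}$.

*Proof.* By Itô's formula, the drift of $\sigma_j$ is

$$\tfrac12\psi''(p_j)|\operatorname{Cov}(\mathbf 1_j,X)|^2f_j+\psi_j\dot f_j.$$

Where $\psi=v$, part (b) and (8) show that the terms $-v_j^2f_j$ and $v_j^2f_j$ cancel. The errors from (b) and (8) sum to $\tilde O(\sqrt N(\beta^2+N^{-0.9})|w|)$. In the cutoff zone, $\sum v_j^2\lesssim N^{-1}$, so the terms there contribute $\tilde O(N^{-1/2}|w|)$.

The martingale integrand is $\operatorname{Cov}\big(\sum_j\xi_j\psi'(p_j)f_j\mathbf 1_j,\,X\big)$. Its squared norm is at most $C\|A\|\|\Gamma\||w|^2$.

For the last assertion, near-orthogonality gives $\operatorname{Cov}(\mathbf 1_c,\langle x_c,X\rangle)\ge v_c/2$. The drift of $\sqrt{v_c}$ is therefore at most $-\sqrt{v_c}/32$. Apply the maximal inequality to the supermartingale $e^{(t-s)/32}\sqrt{v_c}$, stopped if the facts in B.1 fail. ∎

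We use the last assertion for polynomially many words and times. We also use the following consequence of the exponential martingale inequality. On an interval of length $O(T)$ where $|w|\le D$, the increments of $\mathsf N$ are $\tilde O(D)$ w.o.p. A union bound over dyadic values in $[\delta^2,1]$ allows $D$ to be random.

**Lemma 11 (Movement forces growth).** Put $D_\nu=|w(t_\nu)|$. If $\nu\ge1$ and $t_{\nu+3}\le\tau$, then

$$D_{\nu+1}-D_\nu\le N^{-0.004}D_{\nu+3}.$$

The same holds for $\nu=0$ if, in addition, $D_1\ge\sqrt N D_0$.

*Proof.* Write $D=D_{\nu+3}$.

**Step 1: few words carry $\sigma$.** Fix a grid time $s\in[t_0,t_{\nu+2}]$ and a set $B$ of active words chosen at that time. Apply (9) with $\xi=\operatorname{sign}\sigma(s)$ on $B$ and $\xi=0$ elsewhere. Since $\Psi(s+T)=0$, Cauchy–Schwarz gives

$$\sum_{j\in B}|\sigma_j(s)|\lesssim D\big(1+N^{-0.23}\min(|B|,N)^{1/2}\big).$$

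Take $B$ to be all active words, and then the largest entries. By continuity between grid times,

$$\|\sigma\|_1\lesssim N^{0.27}D,\qquad\text{the }\lceil N^{0.4}\rceil\text{ largest }|\sigma_j|\text{ sum to }\tilde O(D). \tag{10}$$

The first bound also holds for $\sum_{\mathcal A}v_j|f_j|$, since the cutoff changes the sum by $\tilde O(N^{-1/2}D)$.

**Step 2: no single word carries much.** Let $\nu\ge1$, and let $c$ be active at some time in $[t_\nu,t_{\nu+1}]$. By (d), $p_c\ge e^{-\ell^3}$ throughout $[t_{\nu-1},t_{\nu+2}]$. Thus (e) applies to $c$. Also, $c$ belongs to a list of at most $Ke^{\ell^3}$ words known at time $t_{\nu-1}$, over which we take a union bound.

Use the weights

$$\xi_j=\begin{cases}J_{jc}\mathbf 1(j\notin\mathcal C_{\nu-1})&\text{on }[t_{\nu-1},t_{\nu+1}],\\ J_{jc}\mathbf 1(j\in\mathcal C_{\nu+1})&\text{on }(t_{\nu+1},t_{\nu+2}].\end{cases}$$

The words of $\mathcal C_{\nu-1}$ are inactive from $t_\nu$ on, and those of $\mathcal C_{\nu+1}$ from $t_{\nu+2}$ on. Hence $\Psi$ vanishes at both ends and does not jump at $t_{\nu+1}$.

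Insert (b) into $g_j=\sum_{c'}\Gamma^\circ_{jc'}f_{c'}$, and bound the terms $c'\ne c$ by (e). This gives

$$\sum_j\xi_j\psi_jg_j=\varepsilon\mathcal N\sigma_c+\tilde O\Big(N^{-0.47}\sum_{\mathcal A}v_{c'}|f_{c'}|+D\Big),\qquad\mathcal N=\sum_{j\in\mathcal A,\ \xi_j\ne0}v_j^2.$$

By Step 1 the error is $\tilde O(D)$. Integrating (9),

$$\Big|\varepsilon\int_{t_{\nu-1}}^{t_{\nu+2}}\mathcal N\sigma_c\,dt\Big|\lesssim D. \tag{11}$$

Here $0\le\mathcal N\lesssim N$, and $\mathcal N\ge\kappa N$ on $[t_\nu,t_{\nu+1}]$ by (a).

There is almost no cancellation in (11). Indeed $\dot f_c=\psi_cf_c+O(N^{-0.23}D)$, so once $|f_c|$ exceeds $N^{-0.2}D$, its sign is fixed for the rest of the interval. Thus one of $\pm\sigma_c$ is at least $-N^{-0.2}D$ throughout. Since $\varepsilon N=N^{0.01}$, it follows that

$$\Sigma_c:=\int_{t_\nu}^{t_{\nu+1}}|\sigma_c|\,dt\lesssim N^{-0.01}D. \tag{12}$$

For $\nu=0$, start instead at $t_0$ with $\xi_j=J_{jc}$. Then $|\Psi(t_0)|\lesssim\sqrt ND_0\le D$, and (12) follows in the same way.

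**Step 3: conclusion.** The vector $\Sigma$ inherits the bounds (10). Splitting it after its $\lceil N^{0.4}\rceil$ largest entries gives

$$|\Sigma|^2\lesssim N^{-0.01}D^2+N^{0.27-0.4}D^2.$$

By (8) and near-orthogonality,

$$|w(t_{\nu+1})-w(t_\nu)|\lesssim|\Sigma|+\sqrt\gamma\,\|\Sigma\|_1+N^{-0.23}D\lesssim N^{-0.005}D.\qquad∎$$

*Proof of Proposition 8.* Outside an $\mathcal F_{t_0}$-event of probability $2N^{-50}$, the statements above fail with conditional probability at most $N^{-50}$. We work conditionally on $\mathcal F_{t_0}$.

For the seed word $c$, the process $\langle x_c,\dot w\rangle=\langle x_c,m'-m\rangle$ is a martingale. By (8), its initial absolute value is at least $\ell^{-8}D_0$. Stop it at $t_1$, or earlier if $|w|$ reaches $\sqrt ND_0$ or (a)–(c) fail.

The stopped martingale is bounded by $2\sqrt ND_0$. If it reaches $t_1$ with $c$ inactive, its value is $O(N^{-0.4}D_0)$. Optional stopping shows that $D_1\ge\sqrt ND_0$ with probability at least $N^{-0.6}$.

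Suppose this occurs and the lemmas hold. Call $\nu$ a *doubling step* if $D_{\nu+1}\ge2D_\nu$. Step $0$ is doubling. If $\nu$ is doubling and $t_{\nu+3}\le\tau$, Lemma 11 gives $D_{\nu+3}\ge4D_{\nu+1}$. So one of the next two steps is doubling.

Since $D_0\ge\delta^2$, the norm $|w|$ reaches $N^{-2}$ within $I$. Moreover, it at least doubles in the last $3T$ units of time before it does so. At some such time, $|m'-m|\ge N^{-2}/(6T)$.

By (8), this vector lies almost entirely in the $\tilde O(N^3)$ active blocks. Each $X_i$ is a unit vector, so $\operatorname{TV}(\pi_t,\pi'_t)\ge N^{-4}$ at that time. Total variation between two measure-valued martingales is a submartingale, and optional stopping finishes the proof. ∎

## D Proof of the Lower Bound

### D.1 The Final Distribution

Let $d_0=N^{11}Kn=N^{112}\lambda^2$, and identify signs with bits. Choose binary $4d_0\times d_0$ matrices $G_1,G_2$ such that:

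- any $d_0/25$ or fewer rows of $G_2$ are linearly independent;
- $G_1x+G_2\zeta$ has weight at least $d_0/25$ whenever $(x,\zeta)\ne0$.

Random matrices have both properties by a union bound, because the binary entropy of $1/100$ is below $0.09$.

Let $\mu$ be the law of $(x,G_1x+G_2\zeta)$, where $x\sim\mu_0^{\otimes N^{11}}$ and $\zeta$ is uniform. This is coset coding in the sense of Ozarow and Wyner (1984). Choose $\lambda$ with $5d_0\le d\le10d_0$, and make the remaining coordinates constant. In the $\pm1$ scale, distinct points of the support are more than $\sqrt d/8$ apart.

The added coordinates have almost no effect before time $\lambda$. Given $x$, their likelihood is proportional to the average over $\zeta$ of $\prod_u(1\pm\tanh(Y_u/\sqrt n))$, with signs given by the codeword. All terms of degree between $1$ and $d_0/25$ average to zero.

With probability $1-o(1)$, we have $\sum_u|Y_u|/\sqrt n=o(d_0)$ for all $t\le\lambda$. The terms of degree $s$ sum to at most $(e\sum_u|Y_u|/(s\sqrt n))^s$. The average is therefore $1+O(e^{-d_0})$, uniformly in $x$.

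The drift for $\mu_0^{\otimes N^{11}}$ is $K$-Lipschitz, and $K\lambda=o(d_0)$. By Grönwall's inequality, the $x$-part of the teacher stays within $e^{-d_0/2}$ of the *product teacher* driven by the same noise. Their posteriors for $x$ are within $o(1)$ in total variation up to time $\lambda$.

### D.2 An Invisible Shift

Fix a student with $M\le\delta^{-1/10}$ features, and condition on its independent randomness. It may be given any initial part of $W$ up to time $t_*$.

**Lemma 12.** There is an adapted shift $h$, vanishing outside $[t_*,t_0]$, with $\|\dot h\|_{L^2}^2\le\delta$ and the following properties for each fixed integer $\theta\ge1$.

1. The student makes the same observations on $W$ and $W+\theta h$, and $h(W+\theta h)=h(W)$.
2. With probability $1-o(1)$, the product teachers driven by $W$ and $W+\theta h$ form a seeded pair in at least $N^{11}/\ell^2$ copies.

*Proof.* In each copy, choose a word $c$ with $p_c(t_*)\in[1/30,1/4]$, or any word if there is none. Divide $[t_*,t_0]$ into $4M$ equal cells. Let $\phi_i$ be a fixed smooth bump of height one, rescaled to lie inside cell $i$. In this copy, put

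$$H=\sum_ia_i\phi_i,\qquad h=\delta H'x_c.$$

Set $a_i=0$ if the cell has one of the student's interval endpoints in its interior. At most $M$ cells do.

For the cells within one of the student's intervals, impose $|a_i|\le1$ and $\int g\cdot\dot h\,dt=0$ for each feature $g$ of that interval. Choose a vertex of this polytope by a fixed measurable rule. After the student's last interval, take $a_i=1$.

At a vertex, the number of coefficients other than $\pm1$ is at most the number of equations. So at least $2M$ coefficients equal $\pm1$, and

$$|H|\le1,\qquad\int H^2\,dt\ge\kappa\Delta,\qquad|H'|\le CM/\Delta,\qquad|H''|\le C(M/\Delta)^2.$$

The shift is adapted and has the stated norm. Induction over the student's intervals proves (1).

For (2), put $z=w/(\theta\delta)-H'x_c-HAx_c$. This vanishes at $t_*$ and equals $w/(\theta\delta)$ at $t_0$. By (2) of Section 3,

$$dz=(Az+2HA^2x_c+r_t)\,dt-dV,\qquad V_t=\int_{t_*}^tH\,d\mathsf M\,x_c. \tag{13}$$

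The Taylor remainder satisfies $|r_t|\le CK^{3/2}|w|^2/\delta$. It is negligible while $|z|\le\lambda$.

Stop if, in any copy, (a)–(c) or the facts in B.1 fail, or $p_c$ leaves $[1/40,1/3]$. By Proposition 7, this has probability $o(1)$. Before stopping, $\|A\|\le1$, so the martingale $(\mathsf M_t-\mathsf M_{t_*})x_c$ is bounded by $3$. Hence $\mathbb E\sup|V|^2\le C$.

The volatility of $x_c^\top\mathsf Mx_c$ is at most a constant. It is at least

$$|\pi\langle x_c,X-m\rangle^3|=v_c(1-2p_c)+o(1)\ge\kappa.$$

Thus $V^c=\langle x_c,V_{t_0}\rangle$ has quadratic variation at most $C\Delta$, and at least $\kappa\Delta$ unless we stop.

Martingales from different copies are orthogonal. The sum over copies of $(V^c)^2$ minus its quadratic variation therefore has variance $O(N^{11}\Delta^2)$. By the Chebyshev and Markov inequalities, with probability $1-o(1)$ the sums over copies satisfy

$$\sum(V^c)^2\ge\kappa N^{11}\Delta,\qquad\sum(V^c)^4\le\ell N^{11}\Delta^2,\qquad\sum\sup|V|^2\le\ell N^{11}.$$

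By Cauchy–Schwarz, at least $\kappa N^{11}/\ell$ copies have $|V^c|\ge\kappa\sqrt\Delta$. At most $N^{11}/\ell^2$ have $\sup|V|>\ell^{3/2}$. In the copies that remain, (13) gives $z(t_0)=-V_{t_0}+O(\ell^{3/2}\Delta)$. Since $\Delta=\ell^{-10}$, these copies are seeded. ∎

### D.3 Proof of Theorem 2

By the Girsanov and Pinsker inequalities, the law of $W+\theta h$ is within $\theta\sqrt\delta$ of Wiener measure in total variation. Hence Proposition 8 applies in each copy, and D.1 applies to both noises.

Given $\mathcal F_{t_0}$, the copies evolve independently. Hellinger affinity is multiplicative and is at most $1-\operatorname{TV}^2/2$. So, with probability $1-o(1)$, the conditional expected affinity of the two product posteriors at time $\max I$ is at most

$$(1-N^{-10}/2)^{N^{11}/\ell^2}=o(1).$$

By D.1, the total variation between the two posteriors for $\mu$ tends to one in probability. These posteriors are the conditional laws of the two samples. Therefore

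$$\mathbb P\big(X(W+\theta h)=X(W)\big)=o(1).$$

By Lemma 12(1) and the closeness of laws, the same holds for the pair $W+\theta h$, $W+\theta'h$, for any fixed integers $0\le\theta<\theta'$.

Return to the $\pm1$ scale and fix an integer $L$. For $\theta=0,\dots,L-1$, consider the events

$$\{|S(W)-X(W+\theta h)|\le\sqrt d/20\}.$$

Since $S(W+\theta h)=S(W)$, each has the student's success probability, up to $o(1)$. Since support points are more than $\sqrt d/8$ apart, any two of the events intersect with probability $o(1)$. The success probability is thus at most $1/L+o(1)$. Here $L$ is arbitrary, and none of the error terms depends on the student.

For a function $S$ with Lipschitz constant at most $\delta^{-1/10}$, use the shift with $M=1$ and no constraints. Then $|S(W+\theta h)-S(W)|=o(1)$, and the same argument applies with radius $\sqrt d/20+1$.

Finally, $d=\Theta(N^{112}\lambda^2)$ gives

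$$\log\delta^{-1/10}\ge\kappa\lambda N^{-200}\ell^{-2}\ge\sqrt d/(\log d)^C.$$

In the $\pm1$ scale, the shift starts at time $t_*/n=N^{-100}/2\ge(\log d)^{-C}$. ∎
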